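# The Facility Location Problem with Non-Monotone Cost Functions: Constant Factors When Costs Have No Narrow Dips

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric facility location in which each facility pays a function of its *load*, the number of clients it serves. The function is zero at load zero, but need not be monotone or finite. We call it regular if every load lies in an interval whose ends differ by a factor of at least $1+\varepsilon$, and on which the cost is at most a constant times the cost of that load. For every fixed $\varepsilon>0$ we give a polynomial-time constant-factor approximation algorithm for regular functions. The constant is exponential in $1/\varepsilon$, up to logarithmic factors in the exponent. In particular, facility location with non-uniform lower and upper bounds has a constant-factor approximation that violates no bound, provided each upper bound is at least $1+\varepsilon$ times its lower bound. For arbitrary functions we obtain a constant factor if the load served may differ from the load paid for by a factor $1+\varepsilon$, up to rounding.

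## 1 Introduction

In the facility location problem we assign clients to facilities in a metric space, and pay for the connections and for the facilities used. Hajiaghayi, Mahdian and Mirrokni [11] let the cost of a facility be a function of its load. They gave a constant factor for concave functions and an exact algorithm for convex ones. They left open whether general functions admit a constant factor.

Mahdian and Pál [15] answered this for nondecreasing functions, and their factor was later improved to 5 [3]. Their model excludes any cost that falls as the load grows, such as a volume discount or a minimum load. For lower bounds alone, constant factors were found by Svitkina [17] and Ahmadian and Swamy [2] in the uniform case, and by Li [14] in general. Parity constraints are treated in [13].

Less is known when lower and upper bounds are both present. The algorithms in [7, 8, 10] all violate a bound, and all assume that at least one of the two bounds is uniform. The closest result, by Gupta, Grover and Dabas [10], exceeds the upper bounds by a factor 2. It reduces this to $1+\varepsilon$ when every upper bound is at least twice the lower bound. For arbitrary functions, a tree embedding [6] followed by dynamic programming gives $O(\log n)$.

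Our main result is a constant-factor approximation for all cost functions that vanish at zero and have no dip of relative width below a fixed $\varepsilon$ (Definition 1). The functions may differ between facilities, rise and fall any number of times, and forbid many ranges of loads. The class contains the concave, nondecreasing and lower-bounded models. Two consequences follow.

- Non-uniform lower and upper bounds $L_i,U_i$ with $U_i\ge(1+\varepsilon)L_i$ admit a constant factor with no violation. We know of no earlier such result, even for uniform bounds with $U\ge2L$.
- Arbitrary functions that vanish at zero admit a constant factor if loads may be off by a factor $1+\varepsilon$, rounded, on one side of our choice.

The ratio is $2^{O(\log^2(1/\varepsilon)/\varepsilon)}$. We do not obtain a constant factor for arbitrary functions with exact loads. We show that this remaining case contains hard-capacitated $k$-median, for which the best published ratio is $O(\log k)$ [1, 4].

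The algorithm calls the algorithm of Mahdian and Pál twice, once for upper limits on loads and once for lower limits. Several ingredients come from earlier work. Paying a surcharge in place of a lower bound goes back to [9, 12]. Meeting lower bounds through a capacitated instance with the roles reversed is due to Svitkina [17]. Buying capacity in increments appears in Li [14]. Isolated clusters are treated separately in work on capacitated $k$-median [5]. The new difficulty is that the two calls must choose compatible facilities, in clusters nested to any depth. We handle it with a forest of isolated balls, on which incompatible choices can be excluded in advance.

Section 2 defines the problem and puts it in a normal form. Section 3 describes the algorithm, and Section 4 proves its approximation factor. Section 5 treats other cost functions. Three geometric lemmas are proved in Appendix A.

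## 2 The problem

We are given facilities $\mathcal F$, a set $\mathcal D$ of $n$ clients, and a metric $d$ on $\mathcal F\cup\mathcal D$, where distinct points may be at distance zero. Facility $i$ has a function $f_i:\{0,\dots,n\}\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $f_i(0)=0$. An assignment $\psi:\mathcal D\to\mathcal F$ costs
$$\sum_j d(j,\psi(j))+\sum_i f_i(|\psi^{-1}(i)|).$$
We assume that some assignment has finite cost.

**Definition 1.** *A function $f$ is $(\varepsilon,\beta)$-regular if for every $k\in\{1,\dots,n\}$ there are integers $0\le a\le k\le b$ with $b\ge(1+\varepsilon)a$, such that $f(x)\le\beta f(k)$ for all integers $a\le x\le\min(b,n)$.*

A nondecreasing function is $(1,1)$-regular, by the interval $[0,k]$. So is a function that first rises and then falls, by $[0,k]$ or $[k,2k]$. A minimum of $(\varepsilon,\beta)$-regular functions is $(\varepsilon,\beta)$-regular.

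We use one result from the literature.

**Fact** (Mahdian and Pál [15]). *If all $f_i$ are nondecreasing, with the value $\infty$ allowed, there is a deterministic polynomial-time algorithm with an absolute constant approximation factor.*

By decreasing $\varepsilon$, assume that $1/\varepsilon\ge2$ is an integer. Put $\theta=1+\varepsilon$.

In the *option problem* we are given a list of *options*. Option $o$ has a facility $i_o$, a cost $c_o>0$ and a size $w_o$, where $w_o$ and $\theta w_o$ are polynomially bounded positive integers. A *configuration* $S$ is a set of options at distinct facilities. We write $w(S)$ and $c(S)$ for its total size and cost. A solution is a configuration, together with an assignment that gives each of its options between $w_o$ and $\theta w_o$ clients. It costs $c(S)$ plus the connection cost.

**Proposition 1.** *An $\alpha$-approximation for the option problem gives a $2\alpha\beta$-approximation for $(\varepsilon,\beta)$-regular functions.*

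*Proof.* Let $q=1/\varepsilon$. For each facility $i$ and each multiple $w$ of $1/(q+1)$ in $(0,n]$, create an option of size $w$. Its cost is the maximum of $f_i$ on $[\lfloor w\rfloor,\min(\lceil\theta w\rceil,n)]$. Omit it if this is infinite. For a load $k$ with interval $[a,b]$, the size $w=\max(a,k/\theta)$ satisfies $k\in[w,\theta w]\subseteq[a,b]$. So the optimum grows by at most a factor $\beta$.

Split each client into $q(q+1)$ equal pieces, which makes all sizes integral. A solution is then a fractional assignment of the original clients. By integrality of flows it rounds, at no extra connection cost, to one with loads in $[\lfloor w\rfloor,\lceil\theta w\rceil]$.

To make option costs positive, first scale the input numbers to integers, and then add $1/(2\alpha|\mathcal F|)$ to each option cost. This adds at most $1/2$ to the guarantee on an integer-valued cost, so it at most doubles the ratio. □

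Sections 3 and 4 concern the option problem.

## 3 The algorithm

Let $B(u,r)$ be the closed ball in $\mathcal F\cup\mathcal D$, and let $N(u,r)$ be the number of clients in it. Let $R(u,x)$ be the least $r$ with $N(u,r)\ge x$, or $\infty$ if there is none. Fix
$$Q=\frac5\varepsilon,\quad P=4Q,\quad K=\frac{2000}\varepsilon,\quad \delta=\frac\varepsilon{100},\quad \Lambda=\frac K\delta,\quad J=\lceil\log_{1+\delta}P\rceil,\quad \Gamma=\Lambda^{J+1}.$$
We write $X\lesssim Y$ for $X\le\Gamma^{O(1)}Y$.

The *price* of an option is
$$p_o=c_o+w_o\,R(i_o,Qw_o).$$
An option is used as *soft* if we pay its price and ignore its lower limit until the last step. For a point $u$, put
$$\mathrm{hub}_u(S)=\sum_{o\in S}\big(c_o+w_o\,d(u,i_o)\big).$$

### 3.1 Cores

Let $r_0=\min_o c_o/w_o$ and $Z=\sum_o c_o+n\cdot\mathrm{diam}(\mathcal F\cup\mathcal D)$. The *scales* are $r_0,\Lambda r_0,\Lambda^2r_0,\dots$, up to the first one that is at least $20Z/\varepsilon$.

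A point $u$ is *isolated* at scale $r$ if $0<N(u,\Lambda r)\le(1+\delta)N(u,r)$. At each scale choose a maximal set of isolated points that are pairwise more than $2r$ apart. Each chosen pair $\kappa=(u,r)$ is a *core* with *hub* $u$. At the last scale every point is isolated, and there is one core, the *top*.

A core has the following data.

- Its *mass* is $M=N(u,r)$, and its *weight* is $t=Mr$.
- Its *reach* $\rho\le\infty$ is the largest value such that the clients at distance less than $\rho$ from $u$ have total distance at most $Kt$ from $u$.
- Its *territory* is $T=B(u,\rho/4)$.
- Its *limit* $\mu$ is the largest integer such that the $\mu$ nearest clients have total distance at most $20t$ from $u$.

The data of a core $\kappa'$ carry primes, and subscripts are used when needed. We write $t(\mathcal K)$ for the total weight of a family of cores, and read $t/\infty$ as 0.

For a core $\kappa'$ other than the top, let $\kappa$ be the core of smallest scale $r>r'$ with $d(u,u')\le4r$. It is unique by Lemma 1(a) below. If $M\le PM'$ and $r\le\Lambda^Jr'$, then $\kappa$ is the *parent* of $\kappa'$. Otherwise $\kappa'$ has no parent and is called *crowded*. This defines a forest, whose roots are the top and the crowded cores. Two distinct cores are *unrelated* if neither is an ancestor of the other.

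**Lemma 1.** *Let $\kappa$ be a core.*

*(a) The hubs of two cores of scale $r$ are more than $(\Lambda-1)r$ apart.*

*(b) We have $\rho\ge\Lambda r/2$ and $M\le\mu\le2M$. At most $2\delta M$ clients satisfy $r<d(u,j)<\rho$.*

*(c) We have $N(u,\rho/16)\ge\mu-320t/\rho$. If $\rho<\infty$, then $N(u,\rho)\ge\mu+(K-20)t/\rho$.*

*(d) If $r'<r$ and $d(u,u')\le21r$, then $M'\le(1+\delta)M$ and $t'<t$. The hubs of all descendants of $\kappa$ lie in $B(u,5r)$. A child $\kappa'$ satisfies $t\lesssim t'$ and $B(u',\rho'/8)\subseteq T$.*

*(e) If $\kappa$ is crowded, then $R(u,PM)\le\Gamma r$.*

*(f) If some clients assigned to points of $B(u,5r)$ are reassigned within that ball, their new cost is at most twice their old cost plus $20t$.*

Call $\kappa'$ *minor* for $\kappa$ if $d(u,u')\le3\rho/4$, and in addition $r'\le r$ or $M'\le M/2$. For example, every core in the subtree of $\kappa$ is minor for $\kappa$.

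**Lemma 2.** *The cores that are minor for $\kappa$ have total weight at most $3Kt$.*

**Lemma 3.** *(a) If $t'\le t$ and $T'$ meets $T$, then $\kappa'$ is minor for $\kappa$.*

*(b) Unrelated cores of the same tree have disjoint territories.*

*(c) For any family $\mathcal K$ of cores we can find a set $\mathcal R$ of crowded cores with $t(\mathcal R)\lesssim t(\mathcal K)$, such that unrelated members of $\mathcal K$ outside the trees of $\mathcal R$ have disjoint territories.*

By Lemma 3(b), pairwise unrelated descendants of $\kappa$ have total mass at most $2M$. Hence $\kappa$ has at most $2P$ children.

Let $S^-_\kappa$ be a configuration of smallest size among those $S$ located in $B(u,\rho/8)$ with
$$\mathrm{hub}_u(S)\le2Kt\qquad\text{and}\qquad\theta\,w(S)\ge\mu-321\,t/\rho .$$
Let $\ell(\kappa)$ be its size, or $\infty$ if there is none. We call $\kappa$ *forced* if the values $\ell(\kappa')$ of its children sum to more than $\mu$. Informally, choices made separately in the children of a forced core may be impossible to fill together.

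### 3.2 The upper instance

We merge facilities into *groups*. At first each facility is a group, with itself as hub and with $h_g=b_g=0$. We process the cores by increasing scale. Each core merges some current groups into a new group, which we identify with the core. The groups form a second forest, and the word *inside* refers to it.

For a *budget* $b\ge b_g$, let $\mathrm{soft}_g(b)$ be the largest size of a configuration on the facilities of $g$ whose total price is at most $b$. Put
$$\mathrm{cap}_g(b)=\max\{h_g,\ \mathrm{soft}_g(b)\}.$$

When $\kappa$ is processed, set $b_\kappa=8\Gamma t$. A current group is *eligible* if its hub lies in $B(u,4r)$. The children of $\kappa$ are eligible, since no earlier core could take them. Cores of the same scale do not compete for groups, by Lemma 1(a).

Consider the sets $\mathcal G$ that consist of all children of $\kappa$ and at most $2Q$ other eligible groups. Define
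$$V(\mathcal G)=\max\{w(S): S\text{ on the facilities of }\mathcal G,\ c(S)\le t,\ w(S)\le\mu\},$$
$$H(\mathcal G)=\sum_{g\in\mathcal G}\mathrm{cap}_g(b_\kappa).$$
Choose the set $\mathcal G_\kappa$ that maximizes $V-H$, and merge it. Let $S^+_\kappa$ attain $V(\mathcal G_\kappa)$. Put
$$h_\kappa=V(\mathcal G_\kappa)\ \text{ if $\kappa$ is forced},\qquad h_\kappa=\max\{V(\mathcal G_\kappa),H(\mathcal G_\kappa)\}\ \text{ otherwise}.$$
By induction, all facilities and hubs inside $\kappa$ lie in $B(u,5r)$.

Delete every group that is strictly inside a forced core. The *upper instance* has the original clients, and one facility at the hub of each surviving group $g$. This facility can be bought at any budget $b$ with $b_g\le b\le b_g^+$. Here $b_g^+$ is $b_\kappa$ for the core $\kappa$ that merges $g$, and is $\infty$ if there is none. It then costs $b$ and has capacity $\theta(\mathrm{cap}_g(b)-H_g)$. The offset $H_g$ is $H(\mathcal G_g)$ for a core that is not forced, and 0 otherwise. The resulting cost functions are nondecreasing.

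The capacities telescope:

> (★) Buy a surviving group $g$ at budget $b$, and all surviving groups strictly inside it at their largest budgets. The total capacity is $\theta\,\mathrm{cap}_g(b)$. The inner budgets sum to $\lesssim b_g$.

The bound on the budgets follows from Lemma 2, because each core merges $O(1/\varepsilon)$ groups.

**Definition 2.** *A* plan *consists of a set $\mathcal A$ of* active *cores, a configuration $S^0$ of soft options, and an assignment of all clients to soft options and hubs of active cores. It must satisfy three conditions.*

1. *$S^0$ and the configurations $S^+_\kappa$, $\kappa\in\mathcal A$, use distinct facilities.*
2. *A soft option $o$ gets at most $\theta w_o$ clients, and an active core $\kappa$ gets at most $\theta w(S_\kappa^+)$.*
3. *No proper ancestor of an active core is active or forced.*

*Its cost is the connection cost, plus the price of $S^0$, plus $t(\mathcal A)$.*

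### 3.3 The lower instance

Given a plan, let $\mathcal A^\uparrow$ consist of the active cores and their ancestors. For $\kappa\in\mathcal A^\uparrow$ define three numbers from the bottom up.

- $W(\kappa)$ is the sum of $w(S^+_{\kappa'})$ over the active cores $\kappa'$ in the subtree of $\kappa$.
- $s(\kappa)=w(S^+_\kappa)$ if $\kappa$ is active. Otherwise $s(\kappa)$ is the sum of $q(\kappa')$ over its children in $\mathcal A^\uparrow$.
- $q(\kappa)=0$ if $\kappa$ is crowded. Otherwise $q(\kappa)=\min\{s(\kappa),\ell(\kappa)\}$.

Then $q(\kappa)\le s(\kappa)\le W(\kappa)\le4M$.

The *lower instance* is a capacitated facility location instance. It has $w(S_\kappa^+)$ unit demands at the hub of each active core $\kappa$. Every original client is a free facility of capacity 1. Every $\kappa\in\mathcal A^\uparrow$ is a facility at its hub, with cost $t$ and capacity $s(\kappa)-q(\kappa)$. The facilities in the subtree of $\kappa$ have total capacity $W(\kappa)-q(\kappa)$.

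### 3.4 Blocks

**Definition 3.** *A* block *$a$ has a hub $u_a$ and two configurations $S_a^-,S_a^+$ with $w(S_a^-)\le w(S_a^+)$. Either $S_a^-$ is empty, or $w(S_a^-)\ge w(S_a^+)/2$. Its* gap *and* radius *are*
$$G_a=\max\{0,\ w(S_a^+)-\theta w(S_a^-)\},\qquad R_a=R\big(u_a,\ w(S_a^+)+4G_a/\varepsilon\big).$$
*A* block solution *is a set of blocks on disjoint sets of facilities, with an assignment of all clients to their hubs. Block $a$ must get between $w(S_a^-)$ and $\theta w(S_a^+)$ clients. The cost is the connection cost plus*
$$\sum_a\big(\mathrm{hub}_{u_a}(S_a^-)+\mathrm{hub}_{u_a}(S_a^+)+G_aR_a\big),$$
*where $G_aR_a=0$ if $G_a=0$.*

A soft option $o$ is a block with hub $i_o$ and configurations $\emptyset$ and $\{o\}$. It contributes at most $p_o$ to this sum.

**Algorithm A**
**Input:** an instance of the option problem.
**Output:** a solution.

1. Compute the cores, their forest, and the forced cores.
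2. Build the upper instance and solve it with the algorithm of [15].
3. Turn its solution into a plan (Lemma 7).
4. Build the lower instance and solve it with the algorithm of [15].
5. Combine this solution and the plan into a block solution (Lemma 9).
6. Choose one configuration in each block and adjust the loads (Lemma 10).

The number of scales is polynomial. The quantities $\ell$, $\mathrm{soft}$ and $V$ are knapsack problems with polynomially bounded sizes. Each $\mathcal G_\kappa$ is found by enumerating $O(1/\varepsilon)$ groups. So the running time is polynomial for fixed $\varepsilon$.

## 4 The approximation factor

Fix an optimal solution with configuration $S^*$ and cost $\mathrm{OPT}\le Z$. For $o\in S^*$, let $z_o$ be $c_o$ plus the connection cost of its clients. For a core $\kappa$, let $z(\kappa)$ be the sum of $z_o$ over the options of $S^*$ in $T$, plus the optimal connection cost of the clients in $T$.

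Call $\kappa$ *cheap* if $z(\kappa)\le\varepsilon t/10$, and *expensive* otherwise. The top is cheap, by the choice of the last scale.

**Lemma 4.** *The expensive cores have total weight $\lesssim\mathrm{OPT}$.*

*Proof.* Scan them by decreasing weight. Keep a core if its territory misses the territories kept so far. The values $z(\kappa)$ of the kept cores sum to at most $2\,\mathrm{OPT}$. Every other expensive core is minor for a kept one, by Lemma 3(a). Apply Lemma 2. □

An option of $S^*$ is *large* for $\kappa$ if it lies in $B(u,12r)$ and has size at least $M/Q$. Let $S^*_\kappa$ be the set of options of $S^*$ in $B(u,\rho/8)$.

**Lemma 5.** *(a) Let $\kappa$ be cheap. The options of $S^*$ in $B(u,12r)$ serve at most $2M$ clients. At most $2Q$ of them are large, and these lie in $B(u,2r)$. The others have $p_o\le c_o+13rw_o$. Every $S\subseteq S^*$ located in $B(u,5r)$ has $c(S)\le t$ and $w(S)\le\mu$.*

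*(b) Let $\kappa$ be cheap. Then $S^*_\kappa$ serves at most $2M$ clients, whose total distance from $u$ is at most $2Kt$. Also $\ell(\kappa)\le w(S^*_\kappa)$.*

*(c) Every forced core has an expensive child.*

*Proof.* (a) At most $(1+\delta)M$ of the served clients lie in $B(u,\Lambda r)$. Each other one travels at least $(\Lambda-12)r$. This gives the bounds $2M$ and $2Q$.

A large option has at least $w_o/2\ge M/(2Q)>\delta M$ clients within distance $2z_o/w_o\le r$. If it lay outside $B(u,2r)$, these clients would lie in $B(u,13r)\setminus B(u,r)$, contradicting isolation. For an option that is not large, $B(i_o,13r)$ holds at least $M>Qw_o$ clients.

Finally, $c(S)\le z(\kappa)\le t$. The clients of $S$ have total distance at most $t+5r\cdot2M$ from $u$, so $w(S)\le\mu$.

(b) The clients closer to $u$ than $\rho$ number at most $(1+2\delta)M$, and have total distance at most $Kt$. Any other client $j$ served by $S^*_\kappa$ travels at least $\frac78d(u,j)\ge\frac78\rho$. This gives the first two bounds.

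Each option $o$ serves at least $w_o$ clients. The distance from $u$ to the facility of a served client $j$ is at most $j$'s connection cost, plus $d(u,j)$ if $d(u,j)<\rho$. Hence $\mathrm{hub}_u(S^*_\kappa)\le z(\kappa)+Kt\le2Kt$.

A client of $B(u,\rho/16)$ that is not served by $S^*_\kappa$ travels more than $\rho/16$. There are at most $t/\rho$ such clients. By Lemma 1(c), $\theta w(S^*_\kappa)\ge\mu-321t/\rho$. So $S^*_\kappa$ is a candidate in the definition of $\ell(\kappa)$.

(c) Suppose all children $\kappa'$ of $\kappa$ are cheap. Their territories are disjoint, so the sets $S^*_{\kappa'}$ serve disjoint sets of clients. By (b) there are at least $\sum\ell(\kappa')$ such clients. Their total distance from $u$ is at most
$$\sum_{\kappa'}(2Kt'+2M'\cdot4r)\le4\delta t+16t\le20t.$$
So $\sum\ell(\kappa')\le\mu$, and $\kappa$ is not forced. □

### 4.1 Upper limits

**Lemma 6.** *The upper instance has a solution of cost $\lesssim\mathrm{OPT}$.*

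*Proof.* **Easy options.** For $o\in S^*$, let $r_o$ be the smallest scale that is at least $2z_o/w_o$. Then $r_o\le2\Lambda z_o/w_o$, and $N(i_o,r_o)\ge w_o/2$ by Markov's inequality. Call $o$ *easy* if $N(i_o,\Lambda^Jr_o)\ge Qw_o$. In that case $p_o\le3\Gamma z_o$.

Suppose $o$ is not easy. Since $(1+\delta)^J\ge2Q$, the point $i_o$ is isolated at one of the scales $r_o,\dots,\Lambda^{J-1}r_o$. So some core $\kappa_o$ of that scale has its hub within twice the scale of $i_o$. Its mass is below $Qw_o$, so its weight is $\lesssim z_o$.

**Marks and leaders.** Mark all cores $\kappa_o$, all expensive cores, and their parents in the case of expensive cores. Then repeat the following: if $\kappa$ is marked, mark every core of smaller scale with hub in $B(u,20r)$. Each core added in this way is within $21r$ of an initially marked core of scale $r$, and is minor for it. By Lemmas 1(d), 2 and 4, the marked cores have total weight $\lesssim\mathrm{OPT}$. Unmarked cores are cheap, and by Lemma 5(c) they are not forced.

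A marked core $\kappa'$ is a *leader* if no marked core $\kappa$ has $r>r'$ and $d(u,u')\le10r$. An expensive leader is crowded, since its parent would be marked.

Let $o$ be an option that is not easy. Starting at $\kappa_o$ and passing to larger marked cores, we reach a leader $\lambda(o)=(u,r)$ with $r\ge r_o$ and $i_o\in B(u,12r)$. Note that $w_o\le2N(u,13r)\le3M$.

Call an option *hard* if it is large for some cheap leader. If $o$ is neither easy nor hard, then
$$p_o\le c_o+2\Gamma r\,w_o,\qquad\text{where $r$ is the scale of }\lambda(o).\tag{1}$$
This follows from Lemma 5(a) if $\lambda(o)$ is cheap, and from Lemma 1(e) if it is crowded. The options with a given leader have total size at most $2M+\sum z_o/r$, by counting their clients inside and outside $B(u,\Lambda r)$. So the options that are not hard have total price $\lesssim\mathrm{OPT}$.

**Terminal groups.** A group is *terminal* if it is an initial group or a marked core, and every group strictly containing it is unmarked. The terminal groups partition the facilities, and they all survive. We buy terminal groups together with their inner groups, as in (★).

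Let $\kappa$ be a cheap leader. Let $\mathcal G^*$ consist of its children and of the groups that contained its large options when $\kappa$ was processed. By Lemma 5(a), $\mathcal G^*$ was a candidate for $\mathcal G_\kappa$.

The group $\kappa$ and the groups in $\mathcal G^*\setminus\mathcal G_\kappa$ are terminal. Indeed, the cores among them are marked. A group strictly containing one of them is a core $\kappa''$ with $r''>r$ and $d(u,u'')\le10r''$, so it is unmarked. Such a core also has $b_{\kappa''}\ge b_\kappa$. We may therefore buy all these groups at budget $b_\kappa$. Different leaders use different groups, by the definition of a leader and Lemma 1(a).

By the choice of $\mathcal G_\kappa$, the capacity bought, divided by $\theta$, is at least
$$V(\mathcal G_\kappa)+H(\mathcal G^*\setminus\mathcal G_\kappa)\ \ge\ V(\mathcal G^*)+H(\mathcal G_\kappa\setminus\mathcal G^*).$$
By Lemma 5(a), the options of $S^*$ in $\mathcal G^*$ have total size at most $V(\mathcal G^*)$. Those in a group $g\in\mathcal G_\kappa\setminus\mathcal G^*$ are not large, so their total price is at most $27t\le b_\kappa$. Their total size is therefore at most $\mathrm{cap}_g(b_\kappa)$. Thus the capacity suffices for all clients that $S^*$ serves in the groups we bought.

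Any other terminal group $g$ contains no hard option. Buy it at the larger of $b_g$ and the total price of its options in $S^*$. This gives enough capacity for their clients.

We check that this budget is allowed. Suppose $g$ is merged by $\kappa$, which is unmarked and hence cheap. If an option $o$ in $g$ is not easy, then $\lambda(o)$ has scale less than $r$. A leader of larger scale would have caused $\kappa$ to be marked, and one of equal scale would be $\kappa$ itself. By (1) and Lemma 5(a), the total price is at most
$$3\Gamma z(\kappa)+2\Gamma r\cdot2M\le b_\kappa .$$

The budgets used sum to $\lesssim\mathrm{OPT}$. Each client is reassigned at most once, within the ball $B(u,5r)$ of a marked core. Lemma 1(f) bounds the connection cost. □

**Lemma 7.** *A solution of the upper instance of cost $X$ can be turned into a plan of cost $\lesssim X$.*

*Proof.* Take the maximal groups that have positive load. Let $g$ be one, bought at budget $b$. By (★), the load on $g$ and the groups inside it is at most $\theta\,\mathrm{cap}_g(b)$. We realize $\mathrm{cap}_g(b)$ recursively.

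- If it equals $\mathrm{soft}_g(b)$, use the corresponding options as soft.
- Otherwise, if it equals $V(\mathcal G_g)$, make $g$ active.
- Otherwise it equals $H(\mathcal G_g)$. Recurse on each member of $\mathcal G_g$ with budget $b_g$.

The prices and weights incurred sum to $\lesssim b$. Reassign the clients within the ball of $g$, using Lemma 1(f).

The facilities used are distinct, and the recursion stops at active cores. It never passes through a forced core, and no forced core strictly contains the surviving group $g$. Since every core is inside its parent, condition 3 of Definition 2 holds. □

### 4.2 Lower limits

**Lemma 8.** *The lower instance has a solution of cost $\lesssim\mathrm{OPT}+t(\mathcal A)$.*

*Proof.* From each active core, climb the forest to the first core that is cheap or crowded. Let $\mathcal K$ be the family of cores reached. Each member is active or has an expensive child. So $t(\mathcal K)\lesssim\mathrm{OPT}+t(\mathcal A)$.

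Take $\mathcal R$ from Lemma 3(c), and let $\mathcal B$ be the set of maximal members of $(\mathcal K\cup\mathcal R)\cap\mathcal A^\uparrow$. Their subtrees partition the active cores. The members of $\mathcal B$ that are not crowded are cheap and have disjoint territories.

For each $\kappa\in\mathcal B$, open all facilities in its subtree, at cost $\lesssim t$. They serve all but $q(\kappa)$ of the demands in the subtree, at cost at most $4M\cdot10r$. If $q(\kappa)>0$, then $\kappa$ is not crowded, and $q(\kappa)\le\ell(\kappa)\le w(S^*_\kappa)$. Serve the remaining demands from clients of $S^*_\kappa$. These sets of clients are disjoint, and Lemma 5(b) bounds the cost by $\lesssim t$. □

**Lemma 9.** *A plan of cost $X$ and a solution of its lower instance of cost $Y$ can be turned into a block solution of cost $\lesssim X+Y$.*

*Proof.* Let $\mathcal K$ consist of the active cores, the cores opened in the lower solution, and their descendants in $\mathcal A^\uparrow$. By Lemma 2, $t(\mathcal K)\lesssim X+Y$. Take $\mathcal R$ from Lemma 3(c), and let $\mathcal B$ be the set of maximal members of $(\mathcal K\cup\mathcal R)\cap\mathcal A^\uparrow$.

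Call the members of $\mathcal B$ that are not crowded *heads*. Among the heads and their descendants in $\mathcal A^\uparrow$, unrelated cores have disjoint territories.

**Crowded cores.** Let $\kappa\in\mathcal B$ be crowded. For every active core $\kappa'$ in its subtree, make the options of $S^+_{\kappa'}$ soft and hand them the clients of $\kappa'$. These options lie in $B(u,6r)$ and have total size at most $4M=PM/Q$. By Lemmas 1(e) and 2, their total price is $\lesssim t$.

**Two assignments.** For each head $\kappa$, move the clients of the active cores in its subtree to its hub. We obtain an assignment $\psi_1$ of all clients. It gives at most $\theta w_o$ clients to a soft option, and at most $\theta W(\kappa)$ to a head. By Lemma 1(f), it costs $\lesssim X+Y$.

View the lower solution as a flow from facilities to demands. Contract the subtree of each $\kappa\in\mathcal B$ to its hub, which adds at most $40t$ to the cost. The net inflow at $\kappa$ is at least
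$$W(\kappa)-\big(W(\kappa)-q(\kappa)\big)=q(\kappa)\ge0 .$$
So the only sources are the original clients. Decomposing the flow into paths gives a partial assignment $\psi_2$, of cost $\lesssim X+Y$, that sends exactly $q(\kappa)$ clients to each head.

We combine the two as in the theorem of Mendelsohn and Dulmage [16]. Start with $\psi_1$. While a head $\kappa$ has fewer than $q(\kappa)$ clients, move to it a client that $\psi_2$ sends there and that is currently elsewhere. Each client moves at most once. At the end each head holds between $q(\kappa)$ and $\theta W(\kappa)$ clients. The cost is at most that of $\psi_1$ plus that of $\psi_2$.

**Descending the forest.** Apply the following procedure to every head. It receives a core $\kappa\in\mathcal A^\uparrow$ that is not crowded and holds $y\in[q(\kappa),\theta W(\kappa)]$ clients.

1. While $y<s(\kappa)$ and some soft option in $T$ has a client, move that client to $u$.
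2. If $y\ge s(\kappa)$ and $\kappa$ is active, create a block at $u$ with both configurations equal to $S^+_\kappa$.
3. If $y\ge s(\kappa)$ and $\kappa$ is not active, split the clients among its children $\kappa'$ in $\mathcal A^\uparrow$. Give each between $q(\kappa')$ and $\theta W(\kappa')$, and recurse.
4. If $y<s(\kappa)$, create a block at $u$ with configurations $S^-_\kappa$ and $\widehat S$. Here $\widehat S=S^+_\kappa$ if $\kappa$ is active. Otherwise $\widehat S$ is the union of $S^-_{\kappa'}$ over all children of $\kappa$.

Finally, turn every soft option that still has a client into a block.

We verify step 4. Since $q(\kappa)\le y<s(\kappa)$, we have $q(\kappa)=\ell(\kappa)=w(S^-_\kappa)$. If $\kappa$ is not active, then it is not forced, by Definition 2. So the configurations $S^-_{\kappa'}$ exist and have total size at most $\mu$. They lie in disjoint territories, and in $T$ by Lemma 1(d). In both cases
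$$w(S^-_\kappa)\le y<s(\kappa)\le w(\widehat S)\le\mu,\qquad \mathrm{hub}_u(\widehat S)\lesssim t .$$

By the definition of $S^-_\kappa$, the gap is at most $321t/\rho\le\mu/4$. The same inequality gives $w(S^-_\kappa)\ge\frac{3\mu}{4\theta}\ge\mu/2$. If the gap is positive, then $\rho<\infty$. Since $K-20\ge4\cdot321/\varepsilon$, Lemma 1(c) shows that the radius of the block is at most $\rho$. So the block contributes $\lesssim t$ to the cost. A block from step 2 also contributes $\lesssim t$.

The blocks use disjoint facilities. Those from steps 2 and 4 lie in the territories of unrelated cores. A soft option that still has a client lies in no territory from step 4. It shares no facility with a block from step 2, by the definition of a plan.

It remains to bound the moves. In step 1, the clients with $d(u,j)<\rho$ cost at most $Kt$ in total. The cost of any other client grows by a factor of at most $4/3$. No client is moved twice by step 1. Step 3 moves at most $8M$ clients a distance of at most $4r$. All cores visited belong to $\mathcal K$, so the total is $\lesssim X+Y$. □

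### 4.3 Closing the gaps

**Lemma 10.** *A block solution of finite cost $X$ can be turned into a solution of cost $O(X)$.*

*Proof.* To *settle* a block is to fix one of its two configurations, $S$, while its load lies in $[w(S),\theta w(S)]$. This interval is then its *range*. The range of an unsettled block is $[w(S_a^-),\theta w(S_a^+)]$. Loads always stay in their ranges.

First settle every block that can be settled. Each remaining block has load $y_a$ with $\theta w(S_a^-)<y_a<w(S_a^+)$. Call a block *weak* if it is unsettled and $S_a^-=\emptyset$, and *firm* otherwise.

**Stage 1.** Suppose an unsettled block $a$ has at least $G_a$ clients in $B(u_a,R_a)$ that belong to other weak blocks. Move $w(S_a^+)-y_a<G_a$ of them to $a$, and settle $a$. Settle any block that becomes empty. Repeat as long as possible.

Let $\psi$ be the resulting assignment. Its cost $C$ has grown by at most $\sum G_aR_a$. From now on, "firm" and "weak" refer to this moment. The range of a firm block has length at least $\varepsilon/2$ times its load under $\psi$. This remains true when it is settled later, since an unsettled firm block has $y_a<2w(S_a^-)$.

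**Stage 2.** Order the unsettled blocks by nondecreasing gap. For such a block $a$, the ball $B(u_a,R_a)$ holds at least $w(S_a^+)+4G_a/\varepsilon$ clients. Under $\psi$, fewer than $w(S_a^+)$ of them belong to $a$, and fewer than $G_a$ belong to other weak blocks. So more than $2G_a/\varepsilon+G_a$ of them belong to other firm blocks.

Let $D_a$ be the least radius around $u_a$ within which the hubs of other firm blocks have total load at least $2G_a/\varepsilon$ under $\psi$. Let $e_a$ be the smaller of $D_a$ and the distance to the nearest hub of a later block in the order.

Settle the blocks in order. When the turn of $a$ comes, the other blocks within distance $e_a$ have ranges of total length at least $G_a$. If the current load $y$ of $a$ is in its gap, the two numbers $w(S_a^+)-y$ and $y-\theta w(S_a^-)$ sum to $G_a$. So these blocks can either give up the first amount or take the second. Either move allows us to settle $a$, at cost at most $G_ae_a$.

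The blocks with $e_a\le4R_a$ cost at most $4\sum G_aR_a$. Put each other block in class $m$, where $2^m\le e_a<2^{m+1}$. Two blocks of one class have hubs at least $2^m$ apart and radii below $2^{m-1}$, so their balls are disjoint.

By the definition of $D_a$, more than $G_a$ clients in the ball of $a$ are sent by $\psi$ to hubs at distance at least $D_a$ from $u_a$. Each of them travels at least $2^{m-1}$. So these blocks cost at most
$$\sum_m2^{m+1}\,\big|\{j:\ j\text{ travels at least }2^{m-1}\text{ under }\psi\}\big|\le8C .$$

Finally, distribute the clients of each block over its fixed configuration $S$. This adds at most $\theta\,\mathrm{hub}_{u_a}(S)$, including the cost of the options. □

**Theorem 1.** *Fix $\varepsilon\in(0,1/2]$. If every $f_i$ is $(\varepsilon,\beta)$-regular and $f_i(0)=0$, there is a deterministic polynomial-time algorithm with approximation factor $\beta\cdot2^{O(\log^2(1/\varepsilon)/\varepsilon)}$.*

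*Proof.* By the Fact and Lemmas 6 and 7, Algorithm A finds a plan of cost $\lesssim\mathrm{OPT}$. By the Fact and Lemmas 8 and 9, it finds a block solution of cost $\lesssim\mathrm{OPT}$. Lemma 10 turns this into a solution of the option problem. Since $\log\Gamma=O(\log^2(1/\varepsilon)/\varepsilon)$, Proposition 1 completes the proof. □

## 5 Other facility cost functions

Let $C(\varepsilon)$ be the factor in Theorem 1 for $\beta=1$.

### 5.1 Lower and upper bounds

**Theorem 2.** *Suppose each facility has an opening cost and, if opened, must serve between $L_i$ and $U_i$ clients, where $U_i\ge(1+\varepsilon)L_i$. For fixed $\varepsilon$ there is a polynomial-time $C(\varepsilon)$-approximation that violates no bound. The same holds if each facility chooses from a menu of such triples.*

*Proof.* Let $f_i(0)=0$. For $k\ge1$, let $f_i(k)$ be the least opening cost of a triple whose interval contains $k$, or $\infty$ if there is none. This function is $(\varepsilon,1)$-regular. □

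### 5.2 Arbitrary functions

**Theorem 3.** *Let the $f_i$ be arbitrary, with $f_i(0)=0$. For fixed $\varepsilon$ we can find in polynomial time an assignment with loads $k_i$, and integers $k_i'$, such that*
$$k_i'\le k_i\le\lceil(1+\varepsilon)k_i'\rceil$$
*and the connection cost plus $\sum_i f_i(k_i')$ is at most $C(\varepsilon)$ times the optimum. We may instead require $\lfloor k_i'/(1+\varepsilon)\rfloor\le k_i\le k_i'$.*

*Proof.* Replace $f_i(k)$ by the minimum of $f_i(k')$ over all $k'\le n$ for which the pair $(k,k')$ satisfies the chosen condition. The new function is at most $f_i$. It is $(\varepsilon,1)$-regular, using the interval of loads allowed by the minimizing $k'$. □

In particular, completely arbitrary lower and upper bounds admit a constant factor with a rounded $(1+\varepsilon)$-violation on only one side.

Our last statement explains what the slack excludes. Isolated admissible loads can express a constraint on the number of open facilities.

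**Proposition 2.** *Let $\alpha$ be a constant. A polynomial-time $\alpha$-approximation for arbitrary functions with values in $\{0,\infty\}$ gives an $(\alpha+1)$-approximation for hard-capacitated $k$-median with polynomially bounded integer distances.*

*Proof.* Let the capacities be $U_i\le n$ and the diameter be $\Delta$. Take an integer $m>|\mathcal F|+k+(\alpha+2)k\Delta$. Replace each client by $m$ copies. Allow facility $i$ the loads $0$ and $xm+1$ for $1\le x\le U_i$. At any one point, add $k$ extra clients and an extra facility with allowed loads $0,\dots,k$.

A $k$-median solution of cost $\mathrm{OPT}$ gives a solution of cost at most $m\,\mathrm{OPT}+k\Delta$. Conversely, count clients modulo $m$ in any solution of finite cost. The number of original facilities used, plus the load of the extra facility, must equal $k$.

Delete the extra clients and reroute at most $2k$ copies, so that each load $xm+1$ becomes $xm$. Divide by $m$ and use integrality of flows. We get a $k$-median solution whose integer cost is less than $\alpha\,\mathrm{OPT}+1$. □

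## References

1. M. Adamczyk, J. Byrka, J. Marcinkowski, S. M. Meesum, and M. Włodarczyk. Constant-factor FPT approximation for capacitated $k$-median. ESA, 2019.
2. S. Ahmadian and C. Swamy. Improved approximation guarantees for lower-bounded facility location. WAOA, 2012.
3. M. Bansal, N. Garg, and N. Gupta. A 5-approximation for universal facility location. FSTTCS, 2018.
4. H. Dai and S. Li. Simpler algorithms for capacitated $k$-median with $(1+\epsilon)$-violations using new inequalities. arXiv:2610.23348, 2026.
5. G. Demirci and S. Li. Constant approximation for capacitated $k$-median with $(1+\epsilon)$-capacity violation. ICALP, 2016.
6. J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.
7. Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Approximating connected facility location with lower and upper bounds via LP rounding. SWAT, 2016.
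8. S. Grover, N. Gupta, and R. Dabas. First approximation for uniform lower and upper bounded facility location problem avoiding violation in lower bounds. arXiv:2106.11372, 2021.
9. S. Guha, A. Meyerson, and K. Munagala. Hierarchical placement and network design problems. FOCS, 2000.
10. N. Gupta, S. Grover, and R. Dabas. Constant factor approximations for lower and upper bounded clusterings. arXiv:2203.14058, 2022.
11. M. Hajiaghayi, M. Mahdian, and V. S. Mirrokni. The facility location problem with concave cost functions. Journal version: The facility location problem with general cost functions. *Networks*, 42, 2003.
12. D. R. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. FOCS, 2000.
13. K. Kim, Y. Shin, and H.-C. An. Constant-factor approximation algorithms for parity-constrained facility location and $k$-center. *Algorithmica*, 85, 2023.
14. S. Li. On facility location with general lower bounds. SODA, 2019.
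15. M. Mahdian and M. Pál. Universal facility location. ESA, 2003.
16. N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10, 1958.
17. Z. Svitkina. Lower-bounded facility location. *ACM Transactions on Algorithms*, 6, 2010.

## A Proofs of Lemmas 1–3

*Proof of Lemma 1.* (a) The two balls of radius $r$ are disjoint. If the hubs were within $(\Lambda-1)r$, isolation would give both $M'\le\delta M$ and $M\le\delta M'$.

(b) The clients closer than $\Lambda r/2$ have total distance at most $t+\delta M\Lambda r/2\le Kt$, so $\rho\ge\Lambda r/2$. At most $\delta M$ clients have distance in $(r,\Lambda r]$. At most $Kt/(\Lambda r)=\delta M$ have distance in $(\Lambda r,\rho)$. Clearly $\mu\ge M$, and $\mu\le(1+\delta)M+20t/(\Lambda r)\le2M$.

(c) At most $320t/\rho$ of the $\mu$ nearest clients are farther than $\rho/16$. If $\rho<\infty$, the clients in $B(u,\rho)$ have total distance more than $Kt$. Those not among the $\mu$ nearest contribute more than $(K-20)t$, and each contributes at most $\rho$.

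(d) The first claim holds because $B(u',r')\subseteq B(u,\Lambda r)$. The second follows by summing a geometric series. For a child, $t\le P\Lambda^Jt'$.

A client with $d(u,j)<\rho'-4r$ has $d(u',j)<\rho'$. By (b), such clients have total distance at most $Kt'+2M'\cdot4r\le Kt$ from $u$. Hence $\rho\ge\rho'-4r$, and $4r+\rho'/8\le\rho/4$.

(e) Let $\kappa''$ be the core that failed the test for being the parent of $\kappa$. If $r''\le\Lambda^Jr$, then $M''>PM$, and these clients lie in $B(u,5r'')\subseteq B(u,\Gamma r)$. Otherwise $u$ is isolated at none of the scales $\Lambda r,\dots,\Lambda^Jr$, since an isolated point has a hub within twice the scale. Then $N(u,\Gamma r)\ge(1+\delta)^JM\ge PM$.

(f) Each client's cost grows by at most $10r$. At most $2M$ clients lie in $B(u,\Lambda r)$, and each other client already paid at least $10r$. □

We use the following observation twice. Suppose $r'>r$ and $M'\le M/2$. Then $B(u',\Lambda r')$ holds fewer than $M$ clients, so it cannot contain $B(u,r)$. Therefore
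$$\Lambda r'<d(u,u')+r.\tag{2}$$
Consequently, whenever $r'\le r$ or $M'\le M/2$,
$$r'\le r+d(u,u')/\Lambda.\tag{3}$$

*Proof of Lemma 2.* Let $\kappa'$ be minor for $\kappa$, and let $j$ be a client in $B(u',r')$. By (3) and Lemma 1(b), we have $d(u,j)<\rho$ and $r'\le2r+d(u,j)$. A client lies in the ball of at most one core of each scale. Hence
$$\sum_{\kappa'}t'=\sum_j\ \sum_{\kappa':\,j\in B(u',r')}r'\ \le\ 2\sum_{j:\,d(u,j)<\rho}\big(2r+d(u,j)\big)\ \le\ 8t+2Kt\le3Kt.\qquad\square$$

*Proof of Lemma 3.* (a) Since $t'\le t$, we have $r'\le r$ or $M'\le M/\Lambda$. We show that $x=d(u,u')$ is at most $\rho/2$.

Suppose not. The territories meet, so $\rho'/4\ge x-\rho/4>x/2$, and thus $\rho'>x+r$. All $M$ clients of $B(u,r)$ are then closer than $\rho'$ to $u'$. This gives
$$Kt'\ge M(x-r)>(\Lambda/4-1)t>Kt,$$
a contradiction.

For (b) and (c), let $\kappa$ and $\kappa'$ be unrelated, with $t'\le t$ and territories that meet. We claim that every ancestor of $\kappa'$ is minor for $\kappa$.

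Suppose that $\kappa_1$, which is $\kappa'$ or an ancestor of it, is minor and has parent $\kappa_2$. Note that $\kappa_1\ne\kappa$. There are two cases.

- If $r_1<r$ and $d(u,u_1)\le4r$, then $r_2\le r$ by the definition of a parent.
- Otherwise $B(u_1,r_1)$ is disjoint from $B(u,r)$. This is immediate if $r_1<r$. It follows from Lemma 1(a) if $r_1=r$, and from (2) if $r_1>r$. As in the proof of Lemma 2, the clients of this ball are closer than $\rho$ to $u$. By Lemma 1(b), $M_1\le2\delta M$. So $M_2\le2\delta PM\le M/2$.

In both cases (3) applies to $\kappa_2$. By the proof of (a) and Lemma 1(d),
$$d(u,u_2)\le\rho/2+5r_2\le\rho/2+5r+5\,d(u,u_2)/\Lambda .$$
Hence $d(u,u_2)\le3\rho/4$, which proves the claim.

A proper ancestor of $\kappa$ has larger scale and mass above $M/2$, so it is not minor for $\kappa$. Thus $\kappa$ and $\kappa'$ lie in different trees, which proves (b).

The root of $\kappa'$ is minor for $\kappa$ and differs from $\kappa$. It cannot be the top, which has the largest scale and mass $n$. So it is crowded. For (c), let $\mathcal R$ consist of the roots of $\kappa'$ over all such pairs in $\mathcal K$. Lemma 2 gives $t(\mathcal R)\le3K\,t(\mathcal K)$. □
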